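# One prior for all areas: empirical Bayes confidence intervals as credible intervals in small area estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order efficient empirical Bayes confidence intervals in the two-level normal model have recently been given a Bayesian justification. It uses a different prior for each of the $m$ areas, and it holds only on average over the data: the posterior probability of the reported interval misses the nominal level by order $m^{-1}$. We ask whether one prior can make all the reported intervals credible intervals. We construct an explicit data-free prior under which the posterior coverage error itself is $O_p(m^{-3/2})$ for every area, with covariates and unequal sampling variances. It replaces one standard error's worth of the random effect variance by a coin toss. In the balanced model we also optimize over all priors. When shrinkage is weak, no prior improves on $m^{-3/2}$, and none improves on $m^{-1}$ at two confidence levels at once. When shrinkage is strong, the rate $m^{-3/2}$ can be beaten. Priors that keep the normal linking model never improve on $m^{-1}$.

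## 1 Introduction

Two-level normal models let each of many imprecisely measured units borrow information from the others. They are a standard tool of small area estimation (SAE); see Rao and Rao (2026) for a recent review. We work with the model of Fay and Herriot (1979). For $i=1,\dots,m$,

$$\text{Level 1:}\quad y_i\mid\theta_i\overset{\rm ind}{\sim}N(\theta_i,D_i),\qquad\qquad \text{Level 2:}\quad \theta_i\mid\beta,A\overset{\rm ind}{\sim}N(x_i'\beta,A).\tag{1.1}$$

The variances $D_i$ and covariates $x_i\in\mathbb R^p$ are known, while $\beta$ and $A$ are not. Put $T_i=A+D_i$, $B_i=D_i/T_i$, $V={\rm diag}(T_1,\dots,T_m)$ and $X=(x_1,\dots,x_m)'$. The best linear unbiased predictor of $\theta_i$ and its mean squared error are

$$\mu_i=(1-B_i)y_i+B_ix_i'\bar\beta,\qquad \delta_i^2=\sigma_i^2+B_i^2r_i,$$

where $\bar\beta=(X'V^{-1}X)^{-1}X'V^{-1}y$, $\sigma_i^2=AB_i$ and $r_i=x_i'(X'V^{-1}X)^{-1}x_i$.

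An empirical Bayes confidence interval (EBCI) is judged by its coverage under both levels of (1.1) (Morris, 1983). A credible interval is judged by its posterior probability given the data. Sen, Hirose and Lahiri (2025) connected the two by finding, for each area, a prior on $A$ under which the *expected* posterior coverage of an EBCI is $1-\alpha+o(m^{-1})$.

A Bayesian reading a published table of $m$ intervals has one prior and one data set, however. This article asks whether there is a prior on $\theta=(\theta_1,\dots,\theta_m)'$ under which that reader gives probability $1-\alpha$ to each row of the table, and how accurately this can hold.

## 2 Existing literature

### 2.1 Interval estimation of small area means

Let $z$ be the upper $\alpha/2$ point of $N(0,1)$ and $L_{\rm RE}(A)$ the residual likelihood. The plug-in interval of Cox (1975) has empirical Bayes coverage error of order $m^{-1}$. Hirose (2017) and Yoshimori and Lahiri (2014) reduced this to $O(m^{-3/2})$ with, respectively,

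$$I_i^{\rm N}:\ \mu_i(\tilde A_i)\pm z\,\delta_i(\tilde A_i),\qquad I_i^{\rm YL}:\ \mu_i(\tilde A_i)\pm z\,\sigma_i(\tilde A_i).$$

In each case $\tilde A_i$ maximizes an adjusted likelihood $h_i(A)L_{\rm RE}(A)$. For $I_i^{\rm N}$, the derivative of $\log h_i$ is

$$l_i=\frac2{T_i}+\frac{(1+z^2)B_i}{4A}.$$

For $I_i^{\rm YL}$ it is $l_i+r_i\,{\rm tr}[V^{-2}]/2$. We write $I_i$ for either interval. Carlin and Gelfand (1990) and Datta et al. (2002) also study coverage conditional on the area's own data, which they correct by changing the interval.

### 2.2 Matching priors and credibility of confidence sets

Datta, Ghosh and Mukerjee (2000) matched posterior quantiles in the balanced model with the prior $A/(A+D)$. Datta, Rao and Smith (2005) and Hirose and Lahiri (2021) matched measures of uncertainty using area-specific priors. The work closest to ours is Sen et al. (2025), whose prior for area $i$ is flat in $\beta$ with

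$$\pi_i(A)\propto{\rm tr}[V^{-2}]\,(A+D_i)\,A.\tag{2.1}$$

All these papers retain Level 2. First-order agreement between Bayes and empirical Bayes posteriors in more general models is studied by Petrone, Rousseau and Scricciolo (2014) and Lee and Deb (2026).

Whether a confidence set is credible under *some* prior is closely tied to whether one can bet against it profitably (Buehler, 1959; Robinson, 1979; Müller and Norets, 2016). Our lower bounds use this idea. They also use the fact that prescribed conditional distributions need not come from any joint distribution (Arnold and Press, 1989).

### 2.3 Our contribution

We leave the intervals unchanged, so their empirical Bayes coverage is unaffected. For a prior $\Pi$ on $\theta$, combined with Level 1, define the posterior coverage error

$$e_i=P^{\Pi}(\theta_i\in I_i\mid y)-(1-\alpha).$$

Sen et al. (2025) obtain $E[e_i]=o(m^{-1})$ with a prior that depends on $i$. We proceed in two steps.

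* **Step 1.** We construct one prior for which $e_i$ itself is $O(m^{-3/2})$ in every $L^n$ norm, uniformly in $i$ (Theorem 1).
* **Step 2.** In the balanced model, we compare this rate with the best attainable by any prior, with no smoothness or hierarchical structure assumed (Theorems 2 and 3).

We know of no earlier result of either kind. Section 3 gives notation, and Section 4 expands the posterior coverage under Level 2. Sections 5 and 6 carry out the two steps, and Section 7 concludes. The main results are proved in Appendix A and the lemmas in Appendix B.

## 3 Notations and regularity conditions

We use the following notation.

* $\phi$ and $\Phi$ are the standard normal density and distribution function.
* $H_2(w)=w^2-1$ and $H_4(w)=w^4-6w^2+3$ are Hermite polynomials.
* $w_i=(y_i-x_i'\beta)/\sqrt{T_i}$ is the standardized residual.
* $s=s(A)=(2/{\rm tr}[V^{-2}])^{1/2}$ is the asymptotic standard error of likelihood estimators of $A$.
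* $\gamma={\rm tr}[V^{-3}]/{\rm tr}[V^{-2}]=s'/s$, $\ \kappa_i=z\phi(z)s^2B_i/A$ and $\nu=(z^2+3)/6$.
* $K\Subset K'$ means that $K$ lies in the interior of $K'$.

The letters $c,C$ denote positive constants free of $m$ and $i$. The level $\alpha\in(0,1)$ is fixed. Our conditions are as follows.

**R1:** $p\ge0$ is fixed, ${\rm rank}(X)=p$, and $\max_jx_j'(X'X)^{-1}x_j\le C/m$.

**R2:** $c\le D_j\le C$ for all $j$.

**R3:** The true $A$ lies in a fixed compact interval $K\subset(0,\infty)$.

**R4:** The hyperprior density $\pi$, which may depend on $m$ and $i$, satisfies $\sup_A\pi\le C\inf_K\pi$. On a fixed neighborhood of $K$ it is positive, and the first four derivatives of $\log\pi$ are bounded by $C$.

## 4 Asymptotic expansion of posterior coverage

The leading term below is that of Theorem 1 of Sen et al. (2025). We need a stronger bound on the remainder.

**Proposition 1.** Assume R1–R4, and let $\Pi$ consist of Level 2 and the hyperprior $\pi(A)\,d\beta\,dA$. Then

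$$e_i=\kappa_i\Big\{\frac{2-w_i^2}{T_i}+\frac1A-2\gamma-(\log\pi)'\Big\}+R_i,\tag{4.1}$$

where the leading term is evaluated at the true $(\beta,A)$. Under (1.1), $(E|R_i|^n)^{1/n}=O(m^{-3/2})$ for every $n\ge1$, uniformly in $i$, $\beta$ and $A\in K$.

**Remark 4.1 [What averaging removes].** Under (2.1) the leading term is $\kappa_i(1-w_i^2)/T_i$. It has mean zero, but it is negative for outlying areas. For example, it equals $-0.023$ when $m=30$, $D_j\equiv A$, $\alpha=0.05$ and $|w_i|=2$. The hyperprior has no effect on the coefficient of $w_i^2$, so we turn to Level 2.

## 5 Desired prior and its propriety

### 5.1 A single matching prior

Put

$$b_i=(2-\nu)\Big(\frac1{T_i}-\gamma\Big),\qquad \tau_i=A-s+s^2b_i.$$

Define $\Pi^*$ by

$$\text{Level 2*:}\quad\theta_i\mid\beta,A\ \overset{\rm ind}{\sim}\ \tfrac12N\big(x_i'\beta-\sqrt s,\ \tau_i\big)+\tfrac12N\big(x_i'\beta+\sqrt s,\ \tau_i\big),$$

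$$\text{Level 3*:}\quad(\beta,A)\sim\pi^*(A)\,d\beta\,dA,\qquad\pi^*(A)=(A/s)^{\nu}\,\mathbf 1\{\min_j\tau_j>0\}.$$

Uniformly in $A$, we have $s\asymp(1+A)/\sqrt m$ and $|b_i|\le C/(1+A)$. For large $m$ the indicator therefore removes only values $A\le Cm^{-1/2}$, and $\pi^*$ satisfies R4. The prior depends on $\alpha$ and on the design. It does not depend on $y$ or on the area being studied.

**Theorem 1.** Assume R1–R3. For both $I_i^{\rm N}$ and $I_i^{\rm YL}$, and every $n\ge1$,

$$\sup_{\beta,\,A\in K}\ \max_{i\le m}\ \Big\{E\,\big|P^{\Pi^*}(\theta_i\in I_i\mid y)-(1-\alpha)\big|^n\Big\}^{1/n}=O(m^{-3/2}),$$

where the expectation is under (1.1). The same holds if $\pi^*$ is restricted to a fixed neighborhood of $K$.

In particular, $\Pi^*$ meets the criterion of Sen et al. (2025) for all areas at once. It also covers an area chosen after looking at the data.

**Corollary 1.** Under R1–R3 and the prior $\Pi^*$, $E\max_i|e_i|=O(m^{-3/2+d})$ for every $d>0$.

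**Remark 5.1 [Interpretation].** The following heuristic explains Level 2\*. Uncertainty about $A$ gives the predictive law of $y_i$ a fourth cumulant of about $3s^2$, which makes the posterior variance of $\theta_i$ grow with $w_i^2$. The width of $I_i$ also grows with $w_i^2$, through $\tilde A_i$, but only as if that cumulant were $s^2$. The coin toss $\pm\sqrt s$ supplies the missing $-2s^2$.

**Remark 5.2 [Comparison with earlier priors].** In the balanced case $b_i=0$ and $\pi^*\propto\{A/(A+D)\}^{\nu}$ on its support. This is the prior of Datta et al. (2000) and Sen et al. (2025) raised to the power $\nu$, which is $1.14$ at the 95% level. For $z=3$, the $b_i$ vanish in every design.

### 5.2 Propriety and distance from the normal model

**Proposition 2.** Assume R1–R3.

(i) The posterior under $\Pi^*$ is proper if $m>p+2$.

(ii) The $\chi^2$ divergence of the joint law of $\theta$ under Level 2\* from its law under Level 2 is $O(m^{-1})$, uniformly in $\beta$ and $A\in K$.

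The condition in (i) is the same as for (2.1). By (ii), no test can asymptotically distinguish the two linking models, even if all of $\theta$ is observed.

## 6 Optimal rates in a special case

We now take $D_i\equiv1$ and no covariates, as in Efron and Morris (1973). Write $S=\sum y_j^2$ and $\hat A=S/m-1$. For $m>4$ both EBCIs equal $\hat ay_i\pm z\sqrt{\hat a}$, where $\hat a$ is the unique root in $(0,1)$ of

$$(1-\hat a)\Big\{S+\frac{1+z^2}{2\hat a}\Big\}=m-4.\tag{6.1}$$

An arbitrary prior has no parameter $A$, so we judge it under its own predictive law. Fix nondegenerate compact intervals $K\Subset K'\subset(0,\infty)$ and set

$$\mathcal E(\Pi)=\Big\{\frac1m\sum_{i=1}^mE^{\Pi}\big[e_i^2\,\mathbf 1(\hat A\in K')\big]\Big\}^{1/2}.$$

Let $\mathcal P_m(\eta)$ be the set of all probability measures $\Pi$ on $\mathbb R^m$ with $P^\Pi(\hat A\in K)\ge\eta$. This only excludes priors that regard the data in question as very unlikely. Put

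$$\mathcal E_m^{\rm opt}=\inf_{\Pi\in\mathcal P_m(\eta)}\mathcal E(\Pi).$$

**Theorem 2.** For every sufficiently small $\eta>0$:

(i) $\mathcal E_m^{\rm opt}=O(m^{-3/2})$.

(ii) If $K\subset(7,\infty)$, then $\mathcal E_m^{\rm opt}\ge c\,m^{-3/2}$ for large $m$.

(iii) If $K'\subset(0,0.3)$, then $\mathcal E_m^{\rm opt}=o(m^{-3/2})$.

Thus $m^{-3/2}$ is the exact order under weak shrinkage. Part (iii) shows that some restriction on the shrinkage is needed in (ii). The next theorem shows that $\Pi^*$ has to depart from Level 2 and, in general, has to depend on $\alpha$.

**Theorem 3.** Fix $\eta>0$. For large $m$ and every $\Pi\in\mathcal P_m(\eta)$:

(i) If $\Pi$ is a mixture of the laws $N(0,AI_m)$, $A\ge0$, then $\mathcal E(\Pi)\ge c/m$.

(ii) If $K\subset(10,\infty)$ and $\mathcal E'$ is the error at a second level $\alpha'\ne\alpha$, then $\mathcal E(\Pi)+\mathcal E'(\Pi)\ge c/m$.

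**Remark 6.1 [Source of the lower bound].** Nominal posterior coverage of $I_i$ determines, in a weak sense, the conditional law of $y_i$ given the other observations. For each pair of areas these conditional laws are incompatible at order $m^{-2}$. A gambler can therefore gain a constant amount in total, while staking only order $\sqrt m$ on each of the $m$ intervals.

## 7 Discussion

A table of second-order efficient EBCIs is also a table of credible intervals for one Bayesian, up to $O_p(m^{-3/2})$. That Bayesian's linking model is statistically indistinguishable from the normal one. The statement concerns the total posterior probability of each interval. We do not claim that the intervals are equal-tailed or of highest posterior density.

All results are asymptotic, with $A$ bounded away from zero, and we have not studied small $m$ numerically. The lower bounds are proved for the balanced model without covariates, under each prior's own predictive law. The constants $0.3$, $7$ and $10$ are not optimized. The location of the change between (ii) and (iii) of Theorem 2, and the optimal rate below it, remain open.

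## References

Arnold, B. C. and S. J. Press (1989). Compatible conditional distributions. *J. Amer. Statist. Assoc.* 84, 152–156.

Buehler, R. J. (1959). Some validity criteria for statistical inferences. *Ann. Math. Statist.* 30, 845–863.

Carlin, B. P. and A. E. Gelfand (1990). Approaches for empirical Bayes confidence intervals. *J. Amer. Statist. Assoc.* 85, 105–114.

Cox, D. R. (1975). Prediction intervals and empirical Bayes confidence intervals. In *Perspectives in Probability and Statistics*, 47–55. Academic Press.

Datta, G. S., M. Ghosh and R. Mukerjee (2000). Some new results on probability matching priors. *Calcutta Statist. Assoc. Bull.* 50, 179–192.

Datta, G. S., M. Ghosh, D. D. Smith and P. Lahiri (2002). On an asymptotic theory of conditional and unconditional coverage probabilities of empirical Bayes confidence intervals. *Scand. J. Statist.* 29, 139–152.

Datta, G. S., J. N. K. Rao and D. D. Smith (2005). On measuring the variability of small area estimators under a basic area level model. *Biometrika* 92, 183–196.

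Efron, B. and C. Morris (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* 68, 117–130.

Fay, R. E. and R. A. Herriot (1979). Estimates of income for small places: an application of James–Stein procedures to census data. *J. Amer. Statist. Assoc.* 74, 269–277.

Hirose, M. Y. (2017). Non-area-specific adjustment factor for second-order efficient empirical Bayes confidence interval. *Comput. Statist. Data Anal.* 116, 67–78.

Hirose, M. Y. and P. Lahiri (2021). Multi-goal prior selection: a way to reconcile Bayesian and classical approaches for random effects models. *J. Amer. Statist. Assoc.* 116, 1487–1497.

Lee, S. and N. Deb (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Morris, C. N. (1983). Parametric empirical Bayes inference: theory and applications. *J. Amer. Statist. Assoc.* 78, 47–55.

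Müller, U. K. and A. Norets (2016). Credibility of confidence sets in nonstandard econometric problems. *Econometrica* 84, 2183–2213.

Petrone, S., J. Rousseau and C. Scricciolo (2014). Bayes and empirical Bayes: do they merge? *Biometrika* 101, 285–302.

Rao, J. N. K. and J. S. Rao (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.

Robinson, G. K. (1979). Conditional properties of statistical procedures. *Ann. Statist.* 7, 742–755.

Sen, A., M. Y. Hirose and P. Lahiri (2025). Reconciliation of Bayes and empirical Bayes interval estimation with application to small area estimation. arXiv:2511.13037.

Yoshimori, M. and P. Lahiri (2014). A second-order efficient empirical Bayes confidence interval. *Ann. Statist.* 42, 1233–1261.

## A Appendix

### A.1 Proof of theorems

The intervals and posteriors are equivariant under $y\mapsto y+Xb$, and depend on $X$ only through its column space. We may therefore take the true value of $\psi=(\beta,A)$ to be $\psi_0=(0,A_0)$, and take $X'X=mI$. Then $|x_j|\le C$ by R1. For a small fixed $d>0$, put

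$$U=\{|\beta|\le1,\ |A-A_0|\le d\},\qquad\zeta=\sqrt m\,|\psi-\psi_0|,\qquad\ell=\log L_{\rm RE}.$$

Let $E_0$ denote posterior expectation under Level 2 and the hyperprior $\pi$.

**Lemma 1 [Density ratio].** Let $\rho(w;u,b)\phi(w)$ be the density of the equal mixture of $N(\pm\sqrt u,\,1-u+bu^2)$. For bounded $b$ and small $u\ge0$, we have $|\log\rho|\le Cu(1+w^2)$ and

$$\log\rho=u^2\{bH_2(w)/2-H_4(w)/12\}+u^3R(w,u,b),$$

where $R$ and each of its derivatives are bounded by polynomials in $w$. Hence

$$\rho=1+u^2\{bH_2(w)/2-H_4(w)/12\}+O\big(u^3(1+|w|)^Ce^{Cuw^2}\big).\tag{A.1}$$

The likelihood under Level 2\* is the normal likelihood times $e^{\Lambda}$, where

$$\Lambda(\psi)=\sum_j\log\rho(w_j;\,s/T_j,\,T_jb_j).$$

**Lemma 2 [Concentration].** Under R1–R4 there is a random variable $\Xi\ge1+|y_i|$ with every moment bounded uniformly in $m,i,A_0$, for which the following hold on $\Omega=\{\Xi\le m^{1/10}\}$ when $m$ is large. Here $O_*(a)$ denotes a term bounded by $C\Xi^Ca$.

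(a) On $|A-A_0|\le d$, we have $-\ell''\asymp m$ and $|\ell''''|\le Cm$, and $\bar\beta$ and its first three derivatives are $O_*(m^{-1/2})$. With $s,\gamma$ evaluated at $A_0$,

$$\tilde A_i=A_0+O_*(m^{-1/2}),\quad\ell''(\tilde A_i)=-s^{-2}+O_*(m^{1/2}),\quad\ell'''(\tilde A_i)=4\gamma s^{-2}+O_*(m^{1/2}).$$

(b) $E_0\mathbf 1_{U^c}\le e^{-cm}$, and $E_0[\zeta^n\mid U]=O_*(1)$ for every $n$.

(c) If $\pi=\pi^*$, possibly restricted as in Theorem 1, then $P^{\Pi^*}(U^c\mid y)\le e^{-cm}$ and

$$E_0\big[(e^{\Lambda-\Lambda(\psi_0)}-1)^2\mid U\big]\le C\Xi^{10}m^{-2}.$$

The probability of $\Omega^c$ is smaller than every power of $m$. It is therefore enough to bound errors by $O_*(m^{-3/2})$.

**Proof of Theorem 1.** Let $\mathcal C(\psi)$ and $\mathcal C^*(\psi)$ be the probabilities of $\theta_i\in I_i$ given $(y,\psi)$, under Levels 2 and 2\* respectively. Fix $\psi\in U$. Under Level 2, given $y$,

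$$\omega:=\frac{\theta_i-x_i'\beta}{\sqrt A}=\sqrt{1-B_i}\,w_i+\sqrt{B_i}\,Z,\qquad Z\sim N(0,1).$$

By Lemma 2(a), the event $\theta_i\in I_i$ is $z_-\le Z\le z_+$, with $z_\pm=\pm z+O_*(m^{-1/2}(1+\zeta))$. Level 2\* reweights this law by $\rho=\rho(\omega;s/A,Ab_i)$, so

$$\mathcal C^*-\mathcal C={\rm Cov}\{\mathbf 1(z_-\le Z\le z_+),\rho\}/E\rho,$$

and $E\rho\ge1/2$ by Lemma 1. The addition formula for Hermite polynomials gives

$$\begin{aligned}{\rm Cov}\{\mathbf 1(|Z|\le z),H_2(\omega)\}&=-2z\phi(z)B_i,\\ {\rm Cov}\{\mathbf 1(|Z|\le z),H_4(\omega)\}&=-2z\phi(z)\{6B_i(1-B_i)H_2(w_i)+B_i^2(z^2-3)\}.\end{aligned}$$

Apply (A.1), and then replace $\psi$ by $\psi_0$ in the leading term. This yields

$$\mathcal C^*-\mathcal C=\kappa_i\Big\{\frac{w_i^2-1}{T_i}+(\nu-1)\frac{B_i}A-b_i\Big\}\Big|_{\psi_0}+O_*\big(m^{-3/2}(1+\zeta)\big).\tag{A.2}$$

In particular $\mathcal C^*-(1-\alpha)=O_*(m^{-1/2}(1+\zeta))$. By Lemma 2(b), (c) and the Cauchy–Schwarz inequality,

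$$e_i=\frac{E_0[(\mathcal C^*-1+\alpha)e^\Lambda\mid U]}{E_0[e^\Lambda\mid U]}+O(e^{-cm})=E_0[\mathcal C^*-1+\alpha\mid U]+O_*(m^{-3/2}).$$

The quantity $E_0\,\mathcal C-(1-\alpha)$ is given by (4.1), whose remainder is shown to be $O_*(m^{-3/2})$ in Section A.2. Add (A.2) and use $B_i/A=1/A-1/T_i$. The terms in $w_i^2$ cancel, leaving

$$e_i=\kappa_i\Big\{\nu\Big(\frac1A-\gamma\Big)-(\log\pi^*)'+(2-\nu)\Big(\frac1{T_i}-\gamma\Big)-b_i\Big\}+O_*(m^{-3/2}).$$

The expression in braces is zero by the definitions of $\pi^*$ and $b_i$. ∎

**Proof of Theorem 2(i).** Choose compact intervals $K'\Subset K_1\Subset K''\subset(0,\infty)$. Restrict $\pi^*$ to $K''$ and normalize it. The resulting density does not depend on $m$ when $m$ is large, so $P^{\Pi^*}(\hat A\in K)$ has a positive limit.

For $A\in K_1$, Theorem 1 with $n=4$, Proposition 2(ii) and Cauchy–Schwarz give $Ee_i^2=O(m^{-3})$ under Level 2\*. For $A\in K''\setminus K_1$, a sixth moment bound for $\hat A-A$ gives $P(\hat A\in K')=O(m^{-3})$. ∎

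We next prepare for the lower bounds. Expectations and the norm $\|\cdot\|_2$ now refer to an arbitrary $\Pi\in\mathcal P_m(\eta)$, and constants do not depend on $\Pi$. Put

$$\epsilon=1/m,\qquad t_i=\epsilon\sum_{l\ne i}y_l^2,\qquad t_{ij}=\epsilon\sum_{l\ne i,j}y_l^2,\qquad\xi_i=\mathbf 1(\theta_i\in I_i)-(1-\alpha),$$

and $\mathcal E_i=\|e_i\mathbf 1(\hat A\in K')\|_2$. Then $e_i=E[\xi_i\mid y]$ and $\sum_i\mathcal E_i\le m\mathcal E$. Take $N=7$ for Theorem 2(ii) and $N=10$ for Theorem 3(ii). Shrinking $K'$ can only decrease $\mathcal E$, so we assume $K'\subset(N,\infty)$.

Define

$$k(x)=\{\mathbf 1(|x|\le z)-(1-\alpha)\}\phi(x),\qquad\tilde k(x)=-\int_{|x|}^\infty(v-|x|)k(v)\,dv.$$

The function $k$ is even, has integral zero, and changes sign once on $(0,\infty)$. Hence $\tilde k''=-k$ and $0<\tilde k\le C\phi$.

Let $\mathcal G_v$ be the space of smooth functions whose derivatives of all orders are $O(e^{-x^2/(2v')})$ for every $v'>v$. With $*$ denoting convolution, let

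$$\mathcal F_n=\{\tilde k^{*n}*g:\ g\in\mathcal G_{N-n}\},\qquad0\le n\le N.$$

Convolution with $\phi$, $\tilde k$ or $x\tilde k$ maps $\mathcal G_v$ into $\mathcal G_{v+1}$. So $\mathcal F_n\subset\mathcal F_{n-1}$. By the rule $x(f*g)=(xf)*g+f*(xg)$, multiplication by $x$ also maps $\mathcal F_n$ into $\mathcal F_{n-1}$. Each $\mathcal F_n$ is closed under differentiation and translation.

A *test function of order $n$* is a finite sum

$$F(y,t)=e^{y^2/(2t)}\sum_lc_l(t,\epsilon)\,f_l\big(y\sqrt{1-1/t}\big),\qquad y\in\mathbb R.$$

Here the $f_l\in\mathcal F_n$ are fixed and even. The $c_l$ are smooth in $(t,\epsilon)$ for small $\epsilon\ge0$, and vanish for $t$ outside a compact subset of the interior of $1+K'$.

A dot denotes $\partial/\partial t$. Since $t-1>N$, the function $F$ and all its $t$-derivatives are $O(e^{-cy^2})$. For $n\ge2$, both $y^2F$ and $\dot F$ have order $n-2$. Set

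$$\langle F\rangle=\int F(y,t)\,e^{-y^2/(2t)}(1+\epsilon W)\,dy,\qquad W=\Big(2+\frac\nu{t-1}\Big)\frac{y^2}t+\frac{y^4}{12t^2}.\tag{A.3}$$

**Lemma 3 [One area].** Let $F$ have order $n$, with $\langle F\rangle=0$ for all $t$. For every bounded function $G$ of $(y_l)_{l\ne i}$,

$$|E[F(y_i,t_i)G]|\le C(\mathcal E_i+\epsilon^r)\,\|Ge^{-cy_i^2}\|_2,$$

with $r=1$ if $n\ge1$ and $r=2$ if $n\ge5$.

Fix a compact interval $J$ with $1+K\Subset J\Subset1+K'$. Choose smooth functions $\chi,\chi_1\ge0$ as follows: $\chi$ equals one near $1+K$ and is supported inside $J$, while $\chi_1$ equals one on $J$ and is supported inside $1+K'$.

Let $f_*\in\mathcal F_N$ be the convolution of $\tilde k^{*N}$ with an even, nonnegative, smooth, compactly supported function, scaled so that $\int f_*=1$. It is positive. The matrix $(\int x^{2l}f_*^{(2n)})_{0\le l,n\le2}$ is triangular and invertible. So for small $\epsilon$ we can build, from $f_*,f_*'',f_*''''$, test functions of order $N$ such that

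$$F_0\ge0,\qquad\langle F_0\rangle=\chi_1,\qquad\langle y^{2l}F_n\rangle=\chi_1\mathbf 1(l=n)\quad(n=1,2;\ l=0,1,2),\tag{A.4}$$

where $F_0$ uses $f_*$ alone. For $i\ne j$ write

$$F\otimes G=F(y_i,t_{ij})\,G(y_j,t_{ij}),\qquad M_{ij}[g]=E[g(t_{ij})\,F_0\otimes F_0].$$

When $\hat A\in K$, at least half of the $y_i^2$ are at most $2S/m\le C$. Hence, for large $m$,

$$\sum_iE[\chi(t_i)F_0(y_i,t_i)]\ge c\eta m,\qquad\sum_{i\ne j}M_{ij}[\chi]\ge c\eta m^2.\tag{A.5}$$

**Lemma 4 [Two areas].** Let $F,G$ be test functions, with $G=0$ for $t\notin J$.

(a) If both have order 1, then $E[F\otimes G]=M_{ij}[\langle F\rangle\langle G\rangle]+O(\mathcal E_i+\mathcal E_j+\epsilon)$.

(b) If both have order 5, $\langle G\rangle=0$, and $\langle y^2F\rangle=O(\epsilon)$ on $J$, then $E[F\otimes G]=O(\mathcal E_i+\mathcal E_j+\epsilon^2)$.

**Proof of Theorem 2(ii).** We may assume $\mathcal E\le m^{-1/2}$. We bound $E\sum_{i\ne j}\Gamma_{ij}$ from above and below, where

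$$\Gamma_{ij}=\chi(t_{ij})\{F_1(y_i,t_i)F_2(y_j,t_{ij})-F_1(y_i,t_{ij})F_2(y_j,t_j)\}.$$

*Upper bound.* For $n=1,2$ let

$$G_n=\sum_j(\chi F_n)(y_j,t_j),\qquad G_{ni}=\sum_{j\ne i}(\chi F_n)(y_j,t_{ij}).$$

The variable $G_{ni}$ does not involve $y_i$, and $|G_n-G_{ni}|\le C(1+y_i^2)$. Lemma 3 gives

$$EG_n^2=\sum_iE[(\chi F_n)(y_i,t_i)G_{ni}]+O(m)\le Cm(\mathcal E+\epsilon^2)(\|G_n\|_2+1)+Cm.$$

Thus $\|G_n\|_2\le C\sqrt m$. Since $\sum_{i\neq j}\Gamma_{ij}=\sum_i\{F_1(y_i,t_i)G_{2i}-F_2(y_i,t_i)G_{1i}\}$, a second use of Lemma 3 gives

$$E\sum_{i\ne j}\Gamma_{ij}\le Cm^{3/2}(\mathcal E+\epsilon^2).\tag{A.6}$$

*Lower bound.* We have $t_i=t_{ij}+\epsilon y_j^2$ and $t_j=t_{ij}+\epsilon y_i^2$. By Taylor's theorem, uniformly in the data,

$$\Gamma_{ij}=\epsilon\,\dot F_1\otimes\chi y^2F_2-\epsilon\,y^2F_1\otimes\chi\dot F_2+\frac{\epsilon^2}2\ddot F_1\otimes\chi y^4F_2-\frac{\epsilon^2}2y^4F_1\otimes\chi\ddot F_2+O(\epsilon^3).$$

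Differentiating (A.3) gives

$$\partial_t\langle F\rangle=\langle\dot F\rangle+\frac{\langle y^2F\rangle}{2t^2}+\epsilon\langle F\dot W\rangle+O(\epsilon^2).$$

Applying this to (A.4), we find on $J$ that

$$\langle\dot F_1\rangle=-\frac1{2t^2}+O(\epsilon),\quad\langle y^2\dot F_1\rangle=O(\epsilon),\quad\langle\ddot F_1\rangle=\frac1{t^3}+O(\epsilon),\quad\langle\dot F_2\rangle=\frac\epsilon{6t^3}+O(\epsilon^2).$$

Up to $O(\epsilon(\mathcal E_i+\mathcal E_j)+\epsilon^3)$, the four terms of $\Gamma_{ij}$ have the following expectations.

1. The first is zero by Lemma 4(b).
2. In the second, split $\chi\dot F_2$ into $\chi(\dot F_2-\langle\dot F_2\rangle F_0)$ and $\chi\langle\dot F_2\rangle F_0$. The first piece contributes zero by Lemma 4(b), because $\langle y^4F_1\rangle=0$. The other contributes $-\epsilon^2M_{ij}[\chi t^{-3}]/6$ by Lemma 4(a).
3. The third is $\epsilon^2M_{ij}[\chi t^{-3}]/2$ by Lemma 4(a).
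4. The fourth is zero by Lemma 4(a).

Their sum is $\epsilon^2M_{ij}[\chi t^{-3}]/3$. By (A.5),

$$E\sum_{i\ne j}\Gamma_{ij}\ge c\eta-C(m\mathcal E+\epsilon).$$

Together with (A.6), this gives $c\eta\le Cm^{3/2}\mathcal E+Cm^{-1/2}$. ∎

**Lemma 5 [Approximation].** Let $\|g\|^2=E\{|g(Z)|^2+|g'(Z)|^2\}$ with $Z\sim N(0,0.3)$. For every $\delta>0$ there is a real function $\varphi_1$, a finite linear combination of functions $\cosh(ux)$ with $u\in\mathbb C$, such that $k*\varphi_1=0$ and $\|x^4-\phi*\varphi_1\|\le\delta$.

**Proof of Theorem 2(iii).** Fix a compact interval $K''$ with $K'\Subset K''\subset(0,0.3)$, and fix $\delta\in(0,1)$. Constants written $C_0$ do not depend on $\delta$; the others may. A dot now denotes $\partial/\partial A$, and $E_A$ is expectation under (1.1).

*The prior.* Put $T=1+A$, $a=A/T$, $\varphi=H_4-\varphi_1$ and $g=\phi*\varphi=x^4-\phi*\varphi_1$. Given $A$, let the $\theta_j$ be independent, with density

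$$\varrho(\theta)\propto\{1-\epsilon\,\varphi(\theta/\sqrt a)/(12A^2)\}^2$$

relative to $N(0,A)$. The joint $\chi^2$ divergence from Level 2 is $O(\epsilon)$.

Under Level 2, $\theta_j/\sqrt a$ given $y_j$ is $N(\sqrt a\,y_j,1)$. So the new density of $y_j$ relative to $N(0,T)$ is

$$\bar\varrho_j=1+\epsilon f(y_j,A)+O(\epsilon^2e^{C|y_j|}),\qquad f(y_j,A)=-\frac{g(\sqrt a\,y_j)-E_Ag(\sqrt a\,y_j)}{6A^2}.$$

This expansion may be differentiated in $A$. Since $\sqrt a\,y_j\sim N(0,A)$ and $\max K''<0.3$, Lemma 5 gives $E_A\dot f^2\le C_0\delta^2$. Give $A$ the probability density $\varpi$ on $K''$ with

$$(\log\varpi)'=\frac1A+\frac{\nu-1}{AT}-E_A\dot f.$$

This derivative is bounded by $C_0$. Hence the prior lies in $\mathcal P_m(\eta)$ for large $m$, with $\eta>0$ free of $\delta$.

*The error.* For suitable $C_1,C_2$, the inequalities $\max|y_j|\le(\log m)^{3/4}$ and $\epsilon\sum e^{C_1|y_j|}\le C_2$ fail with probability smaller than every power of $m$. Assume that they hold and that $\hat A\in K'$. Define

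$$L=T^{-m/2}e^{-S/(2T)},\qquad G=\varpi\prod_{j\ne i}\bar\varrho_j,\qquad\Psi(A)=E_A[\xi_i\varrho(\theta_i)\mid y].$$

Then $e_i=\int LG\Psi\,dA\big/\int LG\bar\varrho_i\,dA$. The first four derivatives of $\log G$ are bounded, and those of $\Psi$ are $O(e^{C|y_i|})$.

The likelihood equation gives $\tilde A_i=\hat A+s^2l_i+O(\epsilon^2)$. Also $k*\varphi=k*H_4=-12z\phi(z)(x^2+\nu-1)$. Therefore, at $A=\hat A$,

$$\Psi=\kappa_i\Big\{l_i+\frac{w_i^2}T+\frac{\nu-1}{AT}\Big\}+O(\epsilon^2e^{C|y_i|}).$$

At the same point, $\Psi'$ and $\Psi''$ are given by (A.7) below, up to $O(\epsilon e^{C|y_i|})$.

Normalized, $L$ is an inverse gamma density in $T$. Its first four moments about $1+\hat A$ are $2s^2/T$, $s^2$, $0$ and $0$, each up to $O(\epsilon^2)$. Values of $A$ outside $K''$ contribute exponentially little to these moments. Taylor expansion to fourth order therefore gives, at $\hat A$,

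$$\begin{aligned}e_i&=\Psi+s^2\Big\{\Big(\frac2T+\frac{G'}G\Big)\Psi'+\frac{\Psi''}2\Big\}+O(\epsilon^2e^{C|y_i|})\\&=\kappa_i\Big\{\frac1A+\frac{\nu-1}{AT}-\frac{G'}G\Big\}+O(\epsilon^2e^{C|y_i|})=-\kappa_iY(\hat A)+O(\epsilon^2e^{C|y_i|}),\end{aligned}$$

where $Y(A)=\epsilon\sum_j\dot f(y_j,A)-E_A\dot f$.

*Its size.* Under (1.1) with $A\in K''$, on the event $\hat A\in K'$,

$$Y(\hat A)=Y(A)+(\hat A-A)\,E_AY'(A)+O(\epsilon)$$

in every $L^n$. Here $mE_AY(A)^2\le C_0\delta^2$, and $|E_AY'(A)|=|E_A[\dot f\,H_2(w_j)]|/(2T)\le C_0\delta$. So $\sqrt m\,Y(\hat A)\mathbf 1(\hat A\in K')$ has second moment at most $C_0\delta^2+o(1)$, and it has bounded fourth moment.

By the $\chi^2$ bound and Cauchy–Schwarz, the second moment bound also holds under the new linking model. Thus $\limsup m^{3/2}\mathcal E_m^{\rm opt}\le C_0\delta$, and $\delta$ is arbitrary. ∎

**Proof of Theorem 3.** (i) The variable $\hat w=y_i\sqrt{m/S}$ is independent of $(A,S)$ and has $E\hat w^2=1$. With $a=A/(1+A)$, the coverage given $(A,y)$ is

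$$P\{|\sqrt a\,Z+(a-\hat a)y_i|\le z\sqrt{\hat a}\},\qquad Z\sim N(0,1).$$

For fixed $(A,S)$ this is a nonincreasing function $g(\hat w^2)$. With $\hat w_1$ an independent copy of $\hat w$,

$$E[\xi_i(1-\hat w^2)\mid A,S]=\tfrac12E\big[\{g(\hat w^2)-g(\hat w_1^2)\}(\hat w_1^2-\hat w^2)\big],$$

and the integrand is nonnegative.

Take $K\Subset K_1\Subset K'$, and consider the event that $A\in K_1$ and $1\le\sqrt m\,|\hat A-A|\le2$. On it, $\hat A\in K'$ and $|\hat a-a|\asymp m^{-1/2}$. Restricting to $|\hat w|\le1$ and $2\le|\hat w_1|\le3$ shows that the last display is then at least $c/m$.

Chebyshev's inequality gives $P(A\in K_1)\ge\eta/2$ for large $m$. By the central limit theorem, the event has probability at least $c\eta$. Hence $E[e_i(1-\hat w^2)\mathbf 1(\hat A\in K')]\ge c\eta/m$, and Cauchy–Schwarz completes the proof.

(ii) Let primes mark quantities at level $\alpha'$. Build $F_0,F_1$ in (A.4) with $\tilde k^{*5}*(\tilde k')^{*5}$ in place of $\tilde k^{*N}$. Since $N=10$, they have order 5 at both levels. By (A.3), on $J$,

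$$q(t):=\frac{\langle F_1\rangle'}{\langle F_0\rangle'}=\frac{\epsilon(\nu'-\nu)}{t(t-1)}+O(\epsilon^2).$$

Apply Lemma 3, with $G=1$, to $\chi F_1$ at level $\alpha$ and to $\chi(F_1-qF_0)$ at level $\alpha'$. Subtracting gives

$$\epsilon\,|\nu'-\nu|\,E[\chi(t_i)F_0(y_i,t_i)]\le C(\mathcal E_i+\mathcal E_i'+\epsilon^2).$$

Sum over $i$ and use (A.5). ∎

### A.2 Proofs of propositions and corollaries

**Proof of Proposition 1.** Work on $\Omega$, first with $I_i^{\rm N}$. By Lemma 2(b) we may restrict the posterior to $|A-A_0|\le d$. The posterior density of $A$ is proportional to $e^{\lambda}$, where $\lambda=\ell+\log\pi$. Put $\Delta=A-\tilde A_i$, so that $E_0|\Delta|^n=O_*(m^{-n/2})$.

Integration by parts gives $E_0\lambda'=0$ and $E_0[\Delta\lambda']=-1$, up to exponentially small boundary terms. Expand $\lambda'$ to second order about $\tilde A_i$, with remainder $O(m|\Delta|^3)$. Since $\ell'(\tilde A_i)=-l_i(\tilde A_i)$, Lemma 2(a) gives

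$$E_0\Delta^2=s^2+O_*(m^{-3/2}),\qquad E_0\Delta=s^2\{(\log\pi)'-l_i+2\gamma\}+O_*(m^{-3/2}).$$

Given $(A,y)$, we have $\theta_i\sim N(\mu_i,\delta_i^2)$. Let $\bar{\mathcal C}(A)$ be the resulting probability of $I_i$. Then $\bar{\mathcal C}(\tilde A_i)=1-\alpha$ and $\bar{\mathcal C}'''=O_*(1)$. At $\tilde A_i$,

$$\bar{\mathcal C}'=-2z\phi(z)\frac{\delta_i'}{\delta_i},\qquad\bar{\mathcal C}''=-2z\phi(z)\Big\{\frac{\mu_i'^2}{\delta_i^2}+\frac{\delta_i''}{\delta_i}+(z^2-2)\frac{\delta_i'^2}{\delta_i^2}\Big\}.$$

The difference $\delta_i-\sigma_i$ and its derivatives are $O(m^{-1})$. Also $\sigma_i'/\sigma_i=B_i/(2A)$ and $\mu_i'=B_iy_i/T_i+O_*(m^{-1/2})$. Hence, up to $O_*(m^{-1/2})$,

$$\bar{\mathcal C}'=-\frac{\kappa_i}{s^2},\qquad\bar{\mathcal C}''=-\frac{\kappa_i}{s^2}\Big\{\frac{2w_i^2-1}{T_i}-\frac1A+\frac{(z^2-1)B_i}{2A}\Big\}.\tag{A.7}$$

Substituting in $e_i=\bar{\mathcal C}'E_0\Delta+\frac12\bar{\mathcal C}''E_0\Delta^2+O_*(m^{-3/2})$ gives (4.1).

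For $I_i^{\rm YL}$ there are two changes at this order. The value $\bar{\mathcal C}(\tilde A_i)$ decreases by $z\phi(z)B_ir_i/A$, and $E_0\Delta$ decreases by $r_i$. By (A.7) these changes cancel. ∎

**Proof of Proposition 2.** (i) The likelihood is an average of $2^m$ normal likelihoods with variances $\tau_j+D_j\ge D_j$. As $A\to\infty$, $\tau_j/A\to1-\sqrt{2/m}>0$. So the integral of the likelihood over $\beta$ is $O((1+A)^{-(m-p)/2})$, with a constant depending on $m$. Since $\pi^*\le(m/2)^{\nu/2}$, the integral over $A$ is finite when $m>p+2$.

(ii) By (A.1), each coordinate has divergence $O(m^{-2})$. The product has divergence $\{1+O(m^{-2})\}^m-1=O(m^{-1})$. ∎

**Proof of Corollary 1.** Use $E\max_i|e_i|\le(\sum_iE|e_i|^n)^{1/n}$ with $n>\max(1,1/d)$. ∎

## B Appendix

### B.1 Proof of lemmas

**Proof of Lemma 1.** With $v=1-u+bu^2$ and $g(x)=\log\cosh\sqrt x$,

$$\log\rho=-\frac12\log v+\frac{w^2}2-\frac{w^2+u}{2v}+g\Big(\frac{uw^2}{v^2}\Big).$$

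On $[0,\infty)$, $g$ is smooth with bounded derivatives of every positive order, $0\le g(x)\le x/2$, and $g(x)=x/2-x^2/12+O(x^3)$. Taylor's theorem in $u$, with integral remainder, gives the claims about $\log\rho$. The inequality $|e^x-1-x|\le x^2e^{|x|}$ then gives (A.1). ∎

**Proof of Lemma 2.** By Lemma 1, each summand of $\Lambda$ and its first two derivatives are bounded on $U$ by $Cm^{-1}(1+|y_j|^{n_0})$, for some $n_0$. Write $T_{0j}=A_0+D_j$. Let $\Xi$ be the sum of $1+|y_i|$, $\ m^{-1}\sum_j|y_j|^{n_0}$, $\ \sqrt m\,|\nabla\Lambda(\psi_0)|$, and, for $1\le n\le5$, the variables

$$m^{-1/2}\sup_{A\ge0}\Big|\sum_j\frac{y_j^2-T_{0j}}{T_j^n}\Big|,\qquad m^{-1/2}\sup_{A\ge0}\,(1+A)^{1/2}\Big|\sum_j\frac{x_jy_j}{T_j^n}\Big|.$$

Each supremum is at most the integral over $A$ of the absolute derivative. That derivative is a sum of independent centered terms, and each of its $L^r$ norms is $O(\sqrt m\,(1+A)^{-3/2})$. So these variables have bounded moments.

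In $\nabla\Lambda(\psi_0)$, the remainder of Lemma 1 contributes $O(m^{-1/2})$ in every $L^r$. The leading part is a sum of independent terms of order $m^{-1}$. Its $\beta$-component has mean zero by symmetry. Since $\partial w_j/\partial A=-w_j/(2T_j)$, its $A$-component has mean $-\frac12s^2\sum_jb_jT_j^{-2}$, which is zero by the definition of $b_j$. Thus $\Xi$ has bounded moments.

(a) Write $\sum_jw_j^2=Q_0(A)+Q_1(\psi)$, where $Q_1=(\beta-\bar\beta)'X'V^{-1}X(\beta-\bar\beta)$. The eigenvalues of $X'V^{-1}X$ are of order $m/(1+A)$. This gives the bounds on $\bar\beta$, and also $Q_0=\sum_jT_{0j}/T_j+O(\Xi^2\sqrt m)$ uniformly in $A\ge0$.

Put $\bar\ell=-\frac12\sum_j(\log T_j+T_{0j}/T_j)$. Up to an additive constant,

$$|\ell-\bar\ell|\le C\Xi^2\sqrt m+C\log(2+A).$$

On $|A-A_0|\le d$, the first four derivatives of $\ell-\bar\ell$ are $O(\Xi^2\sqrt m)$. At $A_0$, the first three derivatives of $\bar\ell$ are $0$, $-s^{-2}$ and $4\gamma s^{-2}$. Hence $-\ell''\asymp m$ on this interval if $d$ is small.

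For $|A-A_0|\ge d/2$, each summand of $\bar\ell(A_0)-\bar\ell(A)$ is at least $c\log(2+A)$. So on $\Omega$,

$$\ell(A)-\ell(A_0)\le-cm\log(2+A)\qquad(|A-A_0|\ge d/2).\tag{B.1}$$

For both intervals $0<(\log h_i)'\le C/A$, so (B.1) forces $|\tilde A_i-A_0|\le d/2$. The likelihood equation then gives $|\tilde A_i-A_0|\le C\Xi^2m^{-1/2}$, and (a) follows.

(b) On $|A-A_0|\le d$, the log posterior density of $A$ has second derivative of order $-m$, and its mode is within $C\Xi^2m^{-1/2}$ of $A_0$. By (B.1) and R4, the remaining values of $A$ have exponentially small mass. Given $A$, $\beta\sim N(\bar\beta,(X'V^{-1}X)^{-1})$. Hence $U^c$ has exponentially small mass, and on $U$ the density of $\sqrt m(\psi-\psi_0)$ is at most

$$C\exp\{-c(\zeta-C\Xi^2)_+^2\}.\tag{B.2}$$

(c) On $U$, Taylor's theorem gives $|\Lambda-\Lambda(\psi_0)|\le C\Xi(1+\zeta^2)/m$. Together with (B.2) and $|e^x-1|\le|x|e^{|x|}$, this gives the moment bound.

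For all $\psi$ in the support, Lemma 1 and $Q_0\le Cm$ give

$$\Lambda\le Cm^{-1/2}(m+Q_0+Q_1)\le C\sqrt m+Q_1/4.$$

Repeat the tail estimate in (b) with $e^{-Q_1/4}$ in place of $e^{-Q_1/2}$. It shows that $E_0[e^\Lambda\mathbf 1_{U^c}]\le e^{C\sqrt m-cm}$. On the other hand, $E_0[e^\Lambda\mathbf 1_U]\ge\frac12e^{\Lambda(\psi_0)}\ge\frac12e^{-C\Xi}$. The ratio is exponentially small. ∎

**Proof of Lemma 3.** We construct a bet on $I_i$ whose expected gain nearly equals the expectation of $F$, whatever the value of $\theta$.

Condition on $\theta$ and $(y_l)_{l\ne i}$, and write $E_i$ for the conditional expectation. Put $t=t_i$; we may assume $t\in1+K'$. Put also $a=1-1/t$, $x=\sqrt a\,y_i$, $\vartheta=\theta_i/\sqrt a$ and $\lambda(x)=\hat a/a$. Since

$$(y_i-\theta_i)^2=y_i^2/t+(\vartheta-x)^2-\vartheta^2/t,$$

every $g\in\mathcal F_0$ satisfies

$$E_i[g(x)e^{y_i^2/(2t)}]=\frac{e^{\vartheta^2/(2t)}}{\sqrt a}(\phi*g)(\vartheta),\qquad E_i[\xi_i\,g(x)e^{y_i^2/(2t)}]=\frac{e^{\vartheta^2/(2t)}}{\sqrt a}\,\mathcal Kg(\vartheta),\tag{B.3}$$

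where

$$\mathcal Kg(\vartheta)=\int\big\{\mathbf 1(|\vartheta-\lambda x|\le z\sqrt\lambda)-(1-\alpha)\big\}\phi(\vartheta-x)g(x)\,dx.$$

Write $\tilde O(\epsilon^r)$ for a term bounded by $C\epsilon^re^{-\vartheta^2/(2t)-c\vartheta^2}$. Every function in $\mathcal G_{N+1}$ is $\tilde O(1)$, because $t>N+1$.

*Expansion of $\mathcal K$.* Equation (6.1) gives $\lambda\ge1$ and $0<d\hat a/dS\le1/(m-4)$. Hence $x\lambda'\ge0$ and $|\lambda'|\le C\epsilon|x|$. The maps $x\mapsto\lambda x\mp z\sqrt\lambda$ therefore have derivative at least $1-C\epsilon$. So the indicator in $\mathcal K$ is that of an interval $[x_-,x_+]$.

For small $\epsilon(1+x^2)$, equation (6.1) also gives

$$\lambda=1+\epsilon q(x)+O(\epsilon^2(1+x^4)),\qquad q(x)=\frac4{t-1}+\frac{x^2+(1+z^2)/2}{(t-1)^2}.$$

For $|\vartheta|\le m^{1/4}$ it follows, with $v_\pm=\vartheta\pm z$, that

$$x_\pm=v_\pm-\epsilon q(v_\pm)(v_\pm\mp z/2)+O(\epsilon^2(1+|\vartheta|)^5).$$

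Expanding the integral at its endpoints gives

$$\mathcal Kg=k*g+\epsilon\,\mathcal Ng+\tilde O(\epsilon^2),\qquad\mathcal Ng(\vartheta)=\phi(z)\sum_\pm\Big(\frac z2\mp v_\pm\Big)q(v_\pm)g(v_\pm).\tag{B.4}$$

For $|\vartheta|>m^{1/4}$, each term of (B.4) is separately $\tilde O(\epsilon^2)$, since $|\mathcal Kg|\le\phi*|g|$. The operator $\mathcal N$ preserves evenness, maps $\mathcal F_4$ into $\mathcal F_1$, and satisfies $\int\mathcal Ng=z\phi(z)\int qg$.

*Choice of the bet.* We use the following fact. If $g\in\mathcal G_v$ is even with integral zero, then $\tilde k*g=k*\bar g$, where $\bar g(x)=-\int_x^\infty(u-x)g(u)\,du$ is even and belongs to $\mathcal G_v$.

Write $F=f(x)e^{y_i^2/(2t)}$, and regard $W$ as a function of $x$. The hypothesis $\langle F\rangle=0$ says that $\int f=\epsilon\omega$, where $\omega=-\int fW$. So $f_0=f-\epsilon\omega f_*$ is even, lies in $\mathcal F_n$, and has integral zero. By the fact above there is an even $g_0\in\mathcal F_{n-1}$ with

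$$k*g_0=\phi*f_0.$$

By (B.4), $\mathcal Kg_0=\phi*f+\tilde O(\epsilon)$. For $r=1$ we take $g=g_0$.

Now let $n\ge5$. We have $\int kH_2=-2z\phi(z)$ and $\int kH_4=-2z\phi(z)(z^2-3)$. Integrating $k*g_0=\phi*f_0$ against $H_2$ and $H_4$ gives

$$z\phi(z)\int g_0=-\frac12\int x^2f_0,\qquad z\phi(z)\int x^2g_0=-\frac1{12}\int\{x^4-(z^2-3)x^2\}f_0.$$

Consequently

$$\omega_0:=\int\mathcal Ng_0=-\int f_0\Big\{\frac{2x^2}{t-1}+\frac{\nu x^2+x^4/12}{(t-1)^2}\Big\}=-\int f_0W=\omega+O(\epsilon).$$

The function $\omega_0\,\phi*f_*-\mathcal Ng_0$ is the convolution of $\tilde k$ with an even member of $\mathcal G_N$ having integral zero. It therefore equals $k*g_1$ for some $g_1\in\mathcal F_0$. For $g=g_0+\epsilon g_1$, (B.4) gives $\mathcal Kg=\phi*f+\tilde O(\epsilon^2)$. These constructions are linear and involve finitely many fixed functions, so all bounds are uniform in $t$ and $m$.

*Conclusion.* The stake $\Sigma=g(x)e^{y_i^2/(2t)}$ is a function of the data and is $O(e^{-cy_i^2})$. By (B.3),

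$$|E_i[\xi_i\Sigma-F]|\le C\epsilon^re^{-c\theta_i^2}\le C\epsilon^rE_ie^{-cy_i^2}.$$

Multiply by $G$, take expectations, and use $E[\xi_i\Sigma G]=E[e_i\Sigma G]$. On $\{\hat A\in K'\}$, apply Cauchy–Schwarz. Off this event, $\Sigma\ne0$ forces $y_i^2\ge cm$, so $|\Sigma|\le C\epsilon^2e^{-cy_i^2}$ with a smaller $c$. ∎

**Proof of Lemma 4.** Let $G^\circ$ be a test function with $\langle G^\circ\rangle=0$. By Taylor's theorem,

$$F(y_i,t_{ij})\,G^\circ(y_j,t_j)=F\otimes G^\circ+\epsilon\,y^2F\otimes\dot G^\circ+O(\epsilon^2).\tag{B.5}$$

Lemma 3 for area $j$ applies to the left side, because $F(y_i,t_{ij})$ does not involve $y_j$.

(a) Take $G^\circ=G-\langle G\rangle F_0$ and $r=1$. This replaces $G$ by $\langle G\rangle F_0$ at a cost of $O(\mathcal E_j+\epsilon)$. The same argument for area $i$ then replaces $\langle G\rangle F$ by $\langle G\rangle\langle F\rangle F_0$.

(b) Take $G^\circ=G$ and $r=2$. By part (a), the second term on the right of (B.5) has expectation $O(\epsilon(\mathcal E_i+\mathcal E_j+\epsilon))$. ∎

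**Proof of Lemma 5.** We prove completeness by counting zeros, a classical method (Levin, 1996). In this proof $\pi=3.14\ldots$ and ${\rm i}^2=-1$.

The convolution of $k$ with $\cosh(ux)$ vanishes when

$$\int_{-z}^z\phi(x)e^{ux}dx=(1-\alpha)e^{u^2/2}.\tag{B.6}$$

As $u\to\infty$ with $|\arg u|\le\pi/3$, the left side is $\phi(z)e^{zu}u^{-1}\{1+o(1)\}$. It can thus be written as $(1-\alpha)e^{Q(u)}$, with $Q$ analytic and $Q(u)\sim zu$.

For large integers $n$, the map $u\mapsto\{4\pi{\rm i}n+2Q(u)\}^{1/2}$ sends the closed disc of radius $z+1$ about $(4\pi{\rm i}n)^{1/2}$ into itself. It therefore has a fixed point $u_n$, which solves (B.6), and different $n$ give different points. The points $\pm u_n,\pm\bar u_n$ all solve (B.6). The number of them with modulus at most $R$ is asymptotic to $R^2/\pi$.

Let $\mathcal L$ be a linear functional, continuous for $\|\cdot\|$, that annihilates $\cosh(ux)$ at all these points. The entire function $F(u)=\mathcal L(\cosh ux)$ satisfies

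$$|F(u)|\le C(1+|u|)\,e^{0.3({\rm Re}\,u)^2}.$$

If $F$ were not identically zero, Jensen's formula would give

$$\{1+o(1)\}\frac{R^2}{2\pi}\le\frac{0.3R^2}2+O(\log R).$$

This is false, because $0.3<1/\pi$. Hence $F\equiv0$ and $\mathcal L(x^4)=F''''(0)=0$.

By the Hahn–Banach theorem, $x^4$ lies in the closed span of these functions. Convolution with $\phi$ multiplies $\cosh(ux)$ by the nonzero number $e^{u^2/2}$, so every finite linear combination has the form $\phi*\varphi_1$ with $k*\varphi_1=0$. Taking real parts completes the proof. ∎
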